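# Independence and Free Riding in Cooperative Nonstochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Gentile, Mansour and Minora proved that $N$ agents running Exp3-Coop with $K$ actions and delay $d$ have average regret at most of order $\sqrt{(d+1+\frac KN\alpha)T\ln K}$, where $\alpha$ is the independence number of the $d$-th power of the communication graph. They conjectured a stronger bound that depends only on degrees. We show that, for this algorithm, the conjecture is false and $\alpha$ is exactly the right parameter. On *every* connected graph, with the best common learning rate, the worst-case regret is asymptotic to $\sqrt{2\frac KN\alpha\,T\ln K}$ as first $T$ and then $K$ grows. For every $K\ge2$ we match the upper bound up to a constant, with $\alpha$ replaced by the expected size of a random greedy independent set. We also refute the conjecture for the version of the algorithm with local doubling. The main construction is a fixed loss sequence that makes the network compute one of its own maximum independent sets.

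## 1 Introduction

A learner that sees the experiments of its neighbors has less need to experiment itself. Suppose that several servers try the same options and report the outcomes to nearby servers. One hopes that a server with $n$ neighbors pays about $1/n$ of the cost of testing a poor option. But the work could also fall on servers that cannot hear one another. Each of those then pays in full, while the others ride free.

We determine which of these happens for Exp3-Coop, the algorithm of Cesa-Bianchi et al. (2016), henceforth CGMM. Each agent $v$ of a graph $G$ runs exponential weights on the observations of the set $N[v]$ of agents within distance $d$. CGMM bound the regret, averaged over agents, by a constant times
$$\sqrt{\Bigl(d+1+\tfrac KN\,\alpha\Bigr)T\ln K},\qquad \alpha=\alpha(G_{\le d}),\tag{1}$$
for large $T$. In their concluding section they ask whether (1) is optimal, and conjecture that each agent has regret of order at most
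$$\sqrt{\Bigl(d+\tfrac{K}{|N[v]|}\Bigr)T\ln K}.\tag{2}$$
The two can be far apart. On the complete bipartite graph with $K$ agents per side and $d=1$, bound (1) is the rate of Exp3 without communication, while (2) is the full information rate.

We show that (1) describes the algorithm correctly. On every connected graph, its worst-case regret under the best common learning rate is asymptotic to $\sqrt{2\frac KN\alpha\,T\ln K}$, including the constant, as $T$ and then $K$ tend to infinity (Theorem 11). For every $K\ge2$, we prove a lower bound of order (1) with $\alpha$ replaced by the expected size $g$ of a random greedy independent set (Theorem 6). On the bipartite graph above, this shows that (2) fails by a factor of order $\sqrt K$ for every agent and every learning rate. It can fail by the same factor when agents tune their rates with the doubling trick of CGMM (Theorem 12).

The difficulty is that the adversary is oblivious and gives all agents the same losses. On a vertex-transitive graph it cannot favor any agent, so the symmetry must be broken by the agents' own randomness. We use the fact that one play of a very unlikely action produces a huge loss estimate throughout the player's neighborhood. The successive players of such an action form a greedy independent set. We turn this set into at least as many mutually nonadjacent teams, each of which explores the action alone for almost the whole game.

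To reach a maximum independent set, we use spare actions as memory. Through the normalization of the weights, the agents' estimates for one action control who plays another. This suffices to run a small randomized program on the network.

## 2 Additional Related Work

Our lower bounds concern Exp3-Coop, and they cannot hold for all algorithms. Bar-On and Mansour (2019) attain (2) for $d=1$, up to logarithmic factors, with a different algorithm in which agents copy the distributions of elected centers. Qiu et al. (2026) obtain bounds in terms of the spectral gap by averaging estimates through gossip. Neither result decides whether Exp3-Coop itself satisfies (2).

The closest lower bound is that of Yi and Vojnović (2023). It depends only on degrees, and is of order $\sqrt{T\ln K}$ on our bipartite example, where we prove $\sqrt{KT\ln K}$. Cesa-Bianchi et al. (2020) prove a lower bound involving $\alpha$ in a model where the environment chooses which agents are active. Our adversary has no such power. Kolla et al. (2018) show that natural single-agent policies can cooperate poorly in stochastic bandit networks.

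The link between free riding and maximal independent sets is due to Bramoullé and Kranton (2007), who found it in the equilibria of public goods games. Sharp lower bounds specific to exponential weights were proved under full information by Gravin et al. (2017). The delay term of Theorem 6 comes from the argument of Weinberger and Ordentlich (2002).

## 3 Preliminaries

Let $G=(V,E)$ be connected, with $|V|=N$, and let $K\ge2$ and $d\ge0$. The words *adjacent*, *clique* and *independent* refer to $G_{\le d}$, whose closed neighborhoods are the sets $N[v]$. Put $N[U]=\bigcup_{v\in U}N[v]$. Agents $u,v$ are *twins* if $N[u]=N[v]$. For $f:V\to\mathbb R$, write $f(U)=\sum_{v\in U}f(v)$.

The losses $\ell_t\in[0,1]^K$ are fixed in advance. In round $t$ the agents draw actions independently, agent $v$ from $p_t(\cdot,v)$. Let $B_t(i,v)$ indicate that some agent of $N[v]$ plays $i$, and put
$$q_t(i,v)=1-\prod_{u\in N[v]}\bigl(1-p_t(i,u)\bigr),\qquad \hat\ell_t(i,v)=\frac{\ell_t(i)B_t(i,v)}{q_t(i,v)}.$$
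We index an estimate by the round it refers to. Thus $\mathbb E_t\hat\ell_t(i,v)=\ell_t(i)$, where $\mathbb E_t$ conditions on the rounds before $t$. Define the *odds* against action 1 by
$$x_t(i,v)=\exp\Bigl(-\eta\sum_{1\le s<t}\bigl(\hat\ell_s(i,v)-\hat\ell_s(1,v)\bigr)\Bigr),\qquad W_t(v)=\sum_i x_t(i,v).$$
Exp3-Coop with learning rate $\eta$ plays $p_t(i,v)=x_{t-d}(i,v)/W_{t-d}(v)$.

The regret of an agent is its expected total loss minus that of the best action. Let $R_T^*(\eta)$ be the supremum, over loss sequences, of the regret averaged over agents, and let $R_T^*=\inf_{0<\eta\le1}R_T^*(\eta)$. This range contains all the rates allowed by CGMM.

Asymptotic notation refers to $T\to\infty$ with $G,d,K$ fixed, and $\eta$ may depend on $T$. "With high probability" means with probability tending to one, and $O_P,o_P$ denote orders in probability. Tracking constants in the analysis of CGMM gives the following bound. All proofs are in the appendices.

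**Lemma 1.** $\displaystyle\limsup_{T\to\infty}R_T^*/\sqrt T\le\sqrt{2\bigl(2d+1+\tfrac KN\alpha\bigr)\ln K}$.

Given positive weights $h$, give each agent $v$ an independent exponential clock of rate $h(v)$. Scan the agents in the order in which their clocks ring, and keep those with no neighbor kept before. Let $g_h$ be the expected number kept, and let $g$ be its value for $h\equiv1$.

## 4 Lower Bounds on a Communication Network

Until Theorem 5, assume $T^{-3/5}\le\eta\le T^{-1/5}$. Put
$$b=(\ln T)^8/T,\qquad D=\lceil T/\ln T\rceil,\qquad \Delta=\eta^{1/10}.$$

### 4.1 Shifts and exposures

A *preparation* is a fixed number of stages, each followed by $d$ rounds of zero loss. The adversary keeps a nominal *level* $\pi(j)$ for each action, initially 1. We always have $\pi(1)=1$, and every other level is $b$ or a positive constant. There are three kinds of stage.

* A **shift** changes the levels from $\pi$ to $\pi'$. It lasts $D$ rounds, with losses $\ell(j)=(r_j-\min_k r_k)/(\eta D)$, where $r_j=\ln(\pi(j)/\pi'(j))$.
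* An **exposure** of an action $i$ at level $b$ has a duration $L$ and a continuous nondecreasing profile $a:[0,L]\to[0,\infty)$. It lasts $\lfloor L/b\rfloor$ rounds. In its $n$-th round, action $i$ has loss $a(nb)\,b/\eta$ and all others have loss zero.
* A **hard exposure** is the same, except that the loss of $i$ is $e^{\Lambda(nb-L)}$ for some $\Lambda>0$. Action $i$ is never exposed afterwards.

The parameters $L,a,\Lambda$ do not depend on $T$. For large $T$ all losses lie in $[0,1]$, and a preparation takes $o(T)$ rounds.

As $T\to\infty$, a preparation approaches the following *ideal process*. Each action $j$ has a vector $z_j\in[0,\infty]^V$, initially zero, which shifts leave unchanged. With $\beta_j=\lim_T\pi(j)$, the current *gate* and *weights* are
$$F(v)=\sum_{j\ge2}\beta_je^{-z_j(v)},\qquad h(v)=\frac1{1+F(v)}.$$
Note that $h_0\le h\le1$, where $h_0=1/(1+\sum_{j\ge2}\beta_j)$ is deterministic.

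An exposure of $i$ runs in continuous time on $[0,L]$. Agent $s$ *fires* at rate $\xi(s)=h(s)e^{-z_i(s)}$. A firing of $s$ at time $u$ *hits* all $v\in N[s]$, and simultaneously updates
$$z_i(v)\leftarrow z_i(v)+\frac{a(u)}{\xi(N[v])}.\tag{3}$$

In a hard exposure, a hit sets $z_i(v)=\infty$ instead. Let $\xi$ be the rates at its start, and let $s_1,s_2,\dots$ fire at times $u_1<u_2<\cdots$. Put $V_k=V\setminus N[\{s_1,\dots,s_{k-1}\}]$. Put $J_k(v)=N[v]\cap V_k$ if $s_k\in N[v]$, and $J_k(v)=\emptyset$ otherwise. The *depth* of $v$ is
$$Y(v)=\sum_{k:\,J_k(v)\ne\emptyset}\frac{e^{\Lambda(u_k-L)}}{\xi(J_k(v))}.\tag{4}$$

**Lemma 2.** *A preparation can be coupled with its ideal process so that the following hold, with limits in probability.*

1. *At the end of each stage, $x(j,v)/\pi(j)\to e^{-z_j(v)}$ for all $j,v$.*
2. *At the end of a hard exposure of $i$, $\frac b\eta\ln\frac1{x(i,v)}\to Y(v)$. If $J_k(u)=J_k(v)$ for all $k$, this stage changes $x(i,u)/x(i,v)$ by a factor tending to 1.*
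3. *If all actions $j\ge2$ end at level $b$, each agent's expected loss during the preparation exceeds that of action 1 by at least $(\ln K-o(1))/\eta$.*

### 4.2 The loss sequence

A *program* on $K_0$ actions is a preparation that first shifts all actions $j\ge2$ to level $b$. After that it only exposes, and changes the levels of, actions $2,\dots,K_0$, and it uses no hard exposure. Its *output* is the final weight vector $h$ of the ideal process. The trivial program has $K_0=1$ and output $h\equiv1$.

> **The loss sequence**
>
> **Parameters:** a program on $K_0<K$ actions; constants $L,\mu,\Lambda$.
>
> 1. Run the program.
> 2. For each $i>K_0$ in turn, expose $i$ with profile $a(u)=\mu u$, and then give it a hard exposure. Both have duration $L$.
> 3. Shift all actions $j\ge2$ to level $b$.
> 4. In every remaining round, use the losses $(1-\Delta,1,\dots,1)$.

Step 3 gives zero loss to action 1 and to the actions $i>K_0$, so it leaves the odds of these actions unchanged.

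Call a sequence of odds arrays, indexed by $T$, *ordered for $i$* if the following hold for large $T$:

* $x(j,v)\le2b$ for all $j\ge2$ and all $v$;
* $\frac b\eta\ln\frac1{x(i,v)}$ converges to a depth $Y(v)\in(0,\infty)$ for each $v$;
* distinct agents of equal depth are adjacent, and their odds for $i$ are within a factor 2.

Go through the depths in increasing order. At each depth, select the agents that have no neighbor selected at a smaller depth. Each nonempty selection is a *team*, and the agents never selected are *free riders*. Teams are mutually nonadjacent cliques, and every free rider has a neighbor in a team of strictly smaller depth.

**Lemma 3.** *For every $\varepsilon>0$ there are $L,\mu,\Lambda$ such that, for each $i>K_0$, the ideal process has an event $\mathcal A_i$ with the following properties. Along any sequence of horizons on which the limits of Lemma 2 hold almost surely, the odds after Step 3 are ordered for $i$ on $\mathcal A_i$. Moreover,*
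$$\mathbb E\bigl[\mathbf 1_{\mathcal A_i}\cdot\text{number of teams}\bigr]\ge\mathbb E g_h-\varepsilon.$$

**Lemma 4.** *Start Step 4 at round $t_0=o(T)$ from deterministic odds. Suppose that either*

* *(a) the odds are ordered for $i$, $C$ is a team, and $\eta\le T^{-2/5}$; or*
* *(b) all odds of actions $j\ge2$ lie in $[b/2,2b]$, $i\ge2$, and $C=V$.*

*Then*
$$\Delta\,\mathbb E\sum_{t=t_0}^T\sum_{v\in C}p_t(i,v)\ge(1-o(1))\frac{\eta T}2.$$

So each team pays $\eta T/2$ for each action it explores, whatever its size.

**Theorem 5.** *Let $h$ be the output of a program on $K_0<K$ actions. For $T^{-3/5}\le\eta\le T^{-2/5}$,*
$$R_T^*(\eta)\ge(1-o(1))\Bigl(\frac{\ln K}\eta+\frac{\eta T}2\cdot\frac{(K-K_0)\,\mathbb Eg_h}N\Bigr).$$
*For all other $\eta\in(0,1]$, $R_T^*(\eta)=\Omega(T^{3/5})$. Consequently,*
$$\liminf_{T\to\infty}\frac{R_T^*}{\sqrt T}\ge\sqrt{\frac{2(K-K_0)\,\mathbb Eg_h\,\ln K}N}.$$

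**Theorem 6.** *There is a universal $c>0$ such that, for all $G$, $d$ and $K\ge2$,*
$$\liminf_{T\to\infty}\frac{R_T^*}{\sqrt T}\ge\max\Bigl\{\sqrt{2\tfrac{K-1}N\,g\ln K},\ \ c\sqrt{\bigl(d+1+\tfrac KN\,g\bigr)\ln K}\Bigr\}.$$

**Remark 7.** Take $d=1$ and the complete bipartite graph with $n$ agents per side. Then $g=n$, and by symmetry all agents have the same regret. So, for any common learning rate, some loss sequence gives every agent regret at least $(1-o(1))\sqrt{(K-1)T\ln K}$. This refutes (2). An isolated agent running Exp3 is guaranteed $\sqrt{2KT\ln K}$, so any number of neighbors gains only a constant factor here.

**Remark 8.** Theorem 6 matches (1) for all $K$ whenever $g$ is of order $\alpha$. This holds if every $N[v]$ has bounded independence number, because a maximal independent set dominates a maximum one. It also holds for almost all graphs when $d=1$, where $g\sim\log_2N$ and $\alpha\sim2\log_2N$ (Grimmett and McDiarmid, 1975).

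On a path, $g\ge N/(2d+1)$, so $d+1+Kg/N\ge\sqrt K$. Hence no choice of $d$ and $\eta$ improves the order of the bound $K^{1/4}\sqrt{T\ln K}$ that CGMM give for connected graphs.

## 5 Extensions: Computing a Maximum Independent Set

We now construct a program whose output has $g_h$ close to $\alpha$. If $d=0$ then $g=\alpha$ already, so assume $d\ge1$. Then $G_{\le d}$ is connected. Everything in this section takes place in the ideal process.

A shift can make the current gate equal to any combination of the vectors $e^{-z_j}$ with fixed nonnegative coefficients. We call all such combinations gates. A gate $F$ *encodes* a set $U$ *within* $\delta$ if $F\le\delta$ on $U$ and $F\ge1/\delta$ off $U$. Its weights then differ from the indicator of $U$ by at most $\delta$.

The zero gate encodes $V$. If $n$ gates encode sets within $\delta$, their sum encodes the intersection within $n\delta$. We need three more instructions:

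* $\mathsf{Guess}$ returns a random set which, for each $u$, equals $N[u]$ with probability at least $e^{-N}$, independently of the past.
* $\mathsf{Count}_k(U)$ returns $\{v:|N[v]\cap U|\le k\}$. In particular, $\mathsf{Count}_0(U)=V\setminus N[U]$.
* $\mathsf{Flood}(U)$ returns $V$ if $U\ne\emptyset$, and $\emptyset$ otherwise.

**Lemma 9.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $\delta'>0$. Each instruction can be implemented by finitely many exposures of fresh actions, with parameters that depend on the input gate only through its coefficients. Conditionally on the past, if the input is encoded within $\delta$, then the output is encoded within $\delta'$ with probability at least $1-\varepsilon$.*

The adversary never learns which sets are encoded. It can nevertheless make many guesses, have the network test them, and have the network keep the first one that passes.

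**Lemma 10.** *For every $\varepsilon>0$ there is a program, on a number of actions $K_0$ depending only on $G_{\le d}$ and $\varepsilon$, whose output satisfies $\mathbb Eg_h\ge(1-\varepsilon)\alpha$.*

Combining Lemma 1, Theorem 5 and Lemma 10 gives our main result.

**Theorem 11.** *Let $G$ be any connected graph, $d\ge0$ and $\varepsilon>0$. For all sufficiently large $K$, and then all sufficiently large $T$,*
$$1-\varepsilon\ \le\ \frac{R_T^*}{\sqrt{2\frac KN\,\alpha(G_{\le d})\,T\ln K}}\ \le\ 1+\varepsilon.$$

## 6 Individual Learning Rates

CGMM also obtain (1) without knowledge of the graph, through a local doubling trick. For $d=1$ it works as follows. In its epoch $r$, agent $v$ uses the rate $\eta_r=\sqrt{(\ln K)/2^r}$ and adds up the quantities
$$Q_t(v)=1+\frac e2\sum_i\frac{p_{t-1}(i,v)}{q_{t-1}(i,v)}\qquad(t\ge2).$$
When the sum over the epoch exceeds $2^r$, the agent resets its distribution to uniform and enters epoch $r+1$. The index of the first epoch depends only on $K$. Bound (1) is tight for this version too.

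**Theorem 12.** *There is a universal $c>0$ with the following property. Let $K\ge3$, $\alpha\ge2$ and $m\ge1$ be integers with $n=\alpha m\le K$. Form $G$ from $\alpha$ disjoint cliques of size $m$ (the left agents) and a clique of size $n$ (the right agents) by joining every left agent to every right agent. Run Exp3-Coop with $d=1$ and local doubling. For all large $T$, some loss sequence gives every right agent nonnegative regret, and every left agent regret at least*
$$c\sqrt{\tfrac KN\,\alpha\,T\ln K}.$$

Here $\alpha(G)=\alpha$, and every agent hears more than half of the network. For $m=1$ and $\alpha=K$, the regret is of order $\sqrt{KT\ln K}$, whereas (2) predicts $\sqrt{T\ln K}$.

## 7 Conclusions and Open Questions

For Exp3-Coop with a common learning rate and many actions, there is no graph on which a better analysis could replace the independence number by a smaller quantity. An improvement requires a change to the algorithm. Three questions remain.

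1. Our program uses a number of actions at least exponential in $N$. For smaller $K$, we only place the governing parameter between $g$ and $\alpha$. What is it when $K$ is polynomial in $N$?
2. Our bounds are asymptotic in $T$. At what horizon does free riding set in?
3. Section 4 uses extremely small probabilities, so it does not cover the variant Exp3-Coop2 of CGMM, which keeps them above a floor. Does Theorem 11 hold for that variant?

## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** Let $\eta\le1/(Ke(d+1))$. The proofs of Lemma 2 and Theorem 3 of CGMM show that $(1-\eta Ke)\,p_{t+1}(i,v)\le p_t(i,v)$, and that the regret of $v$ is at most
$$2d+\eta dT+\frac{\ln K}\eta+\frac\eta2\,\mathbb E\sum_{t=d+1}^T\sum_i\frac{p_t(i,v)}{q_{t-d}(i,v)}.$$
Fix a round and an action, and put $P(v)=\sum_{u\in N[v]}p(u)$. Then
$$\frac1{q(v)}\le\frac1{1-e^{-P(v)}}\le1+\frac1{P(v)}.$$
Also $\sum_vp(v)/P(v)\le\alpha$ for any positive numbers $p(v)$ (Alon et al., 2014, Lemma 10). Therefore
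$$R_T^*(\eta)\le2d+\frac{\ln K}\eta+\frac{\eta T}2\Bigl(2d+(1-\eta Ke)^{-d}\bigl(1+\tfrac KN\alpha\bigr)\Bigr).$$
Take $\eta=\sqrt{2\ln K/((2d+1+K\alpha/N)T)}$. ∎

## Appendix B. Proofs from Section 4

### Proof of Lemma 2

*Shifts.* During a shift, interpolate the levels geometrically and put $y_t(j,v)=x_t(j,v)/\pi_t(j)$. Suppose that all $y\le2$ at its start. Say that the shift *fails* when some $y_t(j,v)$ first differs from its starting value by more than $1/\ln T$.

Let $\nu=\eta\max_j\ell(j)=O(\ln T/D)$. Fix $j\ge2$ and $v$. The increment
$$\zeta_t=\ln\frac{y_{t+1}}{y_t}=\eta\bigl(\hat\ell_t(1,v)-\ell(1)\bigr)-\eta\bigl(\hat\ell_t(j,v)-\ell(j)\bigr)$$
has conditional mean zero. Before failure $W=O(1)$, so $q_t(1,v)=\Omega(1)$ and $\zeta_t\le O(\nu)$. It follows that $q_t(j,v)=\Omega(by_{t-d})=\Omega(by_t)$, and hence $\mathbb E_t\zeta_t^2=O(\nu^2/(by_t))$.

Since $0\le e^\zeta-1-\zeta\le\zeta^2$ for $\zeta\le1$, we can write
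$$y_{t+1}-y_t=y_t\zeta_t+e_t,\qquad e_t\ge0,\qquad \mathbb E_te_t+\mathbb E_t(y_t\zeta_t)^2=O(\nu^2/b).$$
Now $D\nu^2/b=O((\ln T)^{-5})$. The inequalities of Kolmogorov and Markov show that the shift fails with probability $O((\ln T)^{-3})$.

Initially $y=1$, and exposures only decrease $y$. So $y\le2$ at the start of every shift up to the first failure, and the probability of any failure is $O((\ln T)^{-3})$.

*Exposures.* It suffices to work along a subsequence on which part 1 holds almost surely at the start of the stage. Only the plays of $i$ affect the odds, and they change $W$ by $O(b)$.

Give each agent an independent unit Poisson process on $[0,L]\times[0,\infty)$. Let $s$ play $i$ in the $n$-th round if and only if it has a point in
$$[(n-1)b,nb)\times\bigl[0,\,-b^{-1}\ln(1-p(i,s))\bigr].$$
This event has probability exactly $p(i,s)$. In the ideal process, let $s$ fire at its points of height at most its current rate.

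For large $T$, only points of height at most 3 matter. Almost surely there are finitely many of them, their times are distinct, and no height equals the ideal rate just before that point. For large $T$ they are more than $d+1$ rounds apart, so at each point the distributions reflect all earlier plays.

By induction over the points, $p(i,v)/b\to\xi(v)$ and $q(i,v)/b\to\xi(N[v])$, and the two processes accept the same points. In an ordinary exposure, the decrements of $\ln x(i,v)$ converge to those in (3).

In a hard exposure, the $k$-th firing lowers $\ln x(i,v)$, for $v\in N[s_k]$, by
$$\frac\eta b\Bigl(\frac{e^{\Lambda(u_k-L)}}{\xi(J_k(v))}+o(1)\Bigr),$$
where $\xi$ now denotes the initial rates. Since $\eta/b\ge T^{1/3}$, this gives the limits in parts 1 and 2. It also shows that agents already hit have $p(i,\cdot)\le e^{-c\eta/b}$ for some $c>0$.

If $J_k(u)=J_k(v)\ne\emptyset$, then at that firing $q(i,u)$ and $q(i,v)$ are of order $b$ and differ by at most $Ne^{-c\eta/b}$. The two decrements therefore differ by $o(1)$. This completes part 2.

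*Regret.* Fix $v$. By Jensen's inequality,
$$\ln\frac{W_t}{W_{t+1}}\le\eta\sum_jp_{t+d}(j,v)\bigl(\hat\ell_t(j,v)-\hat\ell_t(1,v)\bigr),$$
and $p_{t+d}$ is determined before round $t$. Let $\tau$ be the time of the first failure, or the end of the preparation if there is none. We always have $W_\tau=O(1)$, and $W_\tau=1+O(b)$ if there is no failure. Since $W_1=K$,
$$\mathbb E\sum_{t<\tau}\bigl(\langle p_{t+d},\ell_t\rangle-\ell_t(1)\bigr)\ge\frac{\ln K-o(1)}\eta.$$
The loss sequence has total variation $O(1)$. By summation by parts, replacing $p_{t+d}$ with $p_t$ changes the sum by $O(1)$.

Action 1 has total loss $O(\ln T/\eta)$ in the preparation. So the rounds after a failure reduce the expected regret by at most $O((\ln T)^{-2}/\eta)$. ∎

### Proof of Lemma 3

Fix $i>K_0$ and a small $\gamma>0$, and condition on $h$. Our choices of parameters depend only on $\gamma$, $h_0$ and the law of the ideal process.

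*The first exposure barely changes the rates.* The number of firings is dominated by a Poisson variable of mean $NL$. While $z_i\le\gamma$, every rate is at least $h_0e^{-\gamma}$, and a hit adds at most $\mu Le^\gamma/h_0$. Choose $L$ large and then $\mu$ small. With probability at least $1-\gamma$, every agent fires and $z_i\le\gamma$ at the end. Assume this event, and let $\xi=he^{-z_i}$ be the resulting rates.

*It breaks ties.* We claim that, almost surely,
$$\xi(U)\ne\xi(U')\quad\text{for all distinct unions }U,U'\text{ of twin classes.}\tag{5}$$
Fix the sequence $w_1,\dots,w_r$ of agents that fire. The firing times have a joint density, and so do the corresponding values $a_1,\dots,a_r$ of the profile. The rates evolve by $\xi_0=h$ and
$$\xi_k(v)=\xi_{k-1}(v)\exp\Bigl(-\frac{a_k\mathbf 1\{v\in N[w_k]\}}{\xi_{k-1}(N[v])}\Bigr).$$
So $\xi_r$ is real analytic in $(a_1,\dots,a_r)\in\mathbb R^r$.

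Suppose that $\sum_vf(v)\xi_r(v)$ vanishes identically. Setting $a_r=0$ shows that $\sum_vf(v)\xi_{r-1}(v)$ vanishes identically. Letting $a_r\to\infty$ shows the same for the sum over $V\setminus N[w_r]$, and hence also for the sum over $N[w_r]$. By induction, $\sum_{v\in P}f(v)h(v)=0$ for every atom $P$ of the algebra generated by $N[w_1],\dots,N[w_r]$.

Every agent fires, so these atoms are the twin classes. The conclusion is then false for $f=\mathbf 1_U-\mathbf 1_{U'}$. A nonzero analytic function has a null zero set, which proves (5).

*The hard exposure.* Were it run indefinitely, $s_1,s_2,\dots$ would be the greedy independent set for the weights $\xi$. A given greedy sequence has probability $\prod_k\xi(s_k)/\xi(V_k)$. Hence the expected size of the set is at least $e^{-N\gamma}g_h$. If $L$ was chosen large enough, every agent is hit by time $L$ with probability at least $1-\gamma$.

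Each $J_k(v)$ is a union of twin classes. By (5), the $k$-th terms of (4) for two agents are equal only if their sets $J_k$ are equal. The firings do not depend on $\Lambda$, and as $\Lambda\to\infty$ the last unequal term dominates the difference of two depths. Choose $\Lambda$ so that, outside an event of probability $\gamma$, this term determines the strict order of every pair of agents that has an unequal term.

Let $\mathcal A_i$ be the intersection of these good events. On it, $Y(u)=Y(v)$ implies $J_k(u)=J_k(v)$ for all $k$. At the first firing that hits $u$, we have $u\in J_k(u)=J_k(v)\subseteq N[v]$, so $u$ and $v$ are adjacent. By Lemma 2, the ratio of their odds tends to a limit in $[e^{-\gamma},e^\gamma]$. Thus the odds are ordered for $i$.

*Counting teams.* Let $A_k$ be the set of agents last hit by $s_k$. All depths in $A_k$ are smaller than all depths in $A_{k+1}$. We have $s_k\in A_k$, because the agents that fire are independent. Also, $s_k$ has no neighbor in $A_1\cup\dots\cup A_{k-1}$, because it hits all its neighbors.

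So either $s_k$ is selected, or one of its neighbors in $A_k$ is. Every $A_k$ therefore contains a team, and
$$\mathbb E\bigl[\mathbf 1_{\mathcal A_i}\cdot\text{number of teams}\bigr]\ge e^{-N\gamma}\,\mathbb Eg_h-3N\gamma.$$
Take $\gamma$ small. ∎

### Proof of Lemma 4

Because of the rounds of zero loss, $x_{t_0-d}=\dots=x_{t_0}$. All stopping times below lie in $[t_0,T+1]$.

**Step 1: action 1 stays dominant.** Put $\rho=\eta^{4/5}$. Let $\sigma_0$ be the first time at which $x_t(j,v)>\rho$ for some $j\ge2$ and some $v$.

For $t<\sigma_0$ we have $q_t(1,v)\ge1/(1+K\rho)$. As $\rho=o(\Delta)$, this gives $\hat\ell_t(1,v)\le1-\Delta/2$. So the odds grow by a factor of at most $e^\eta$ per round. Consequently,
$$p_t(j,v)\ge(1-o(1))\,x_t(j,v),\qquad x_{t+1}(j,v)\ge x_t(j,v)\Bigl(1-\frac\eta{q_t(j,v)}\Bigr)\ge x_t(j,v)-2\eta.\tag{6}$$

Let $k=60$, and omit the arguments $(j,v)$. If $q_t\ge k\eta/\Delta$, then
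$$\mathbb E_tx_{t+1}^k\le x_t^k\,e^{k\eta(1-\Delta/2)}\Bigl(1-k\eta+\frac{k^2\eta^2}{2q_t}\Bigr)\le x_t^k.$$
Otherwise (6) gives $x_{t+1}\le6k\eta/\Delta$. Hence $\mathbb Ex_{\sigma_0}^k\le(2b)^k+T(6k\eta/\Delta)^k$. Since $b=o(\rho)$ and $\eta/(\Delta\rho)\le T^{-1/50}$, Markov's inequality shows that $\sigma_0=T+1$ with high probability.

Let $M_t(v)=\sum_{t_0\le s<t}\bigl(\hat\ell_s(1,v)-(1-\Delta)\bigr)$. Before $\sigma_0$, the increments of this martingale have variance at most $K\rho$. Therefore
$$\max_{t\le\sigma_0}|M_t(v)|=O_P(\sqrt{\rho T}).\tag{7}$$

**Step 2: a drift inequality.** In case (a), let $2\kappa$ be the minimum of all depths and all gaps between distinct depths. Let $\sigma$ be the minimum of $\sigma_0$ and the first time at which a free rider $w$ has $x_t(i,w)>e^{-\kappa\eta/b}$. Let $Y_C$ be the depth of $C$. In case (b), put $\sigma=\sigma_0$ and $Y_C=0$.

Write $X_t=\sum_{v\in C}x_t(i,v)$, so that $X_t\le3N\rho\le1$ for $t\le\sigma$. Every neighbor of $C$ outside $C$ is a free rider. Thus, for $t<\sigma$ and $v\in C$,
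$$q_t(i,v)\le\bar q_t:=X_{t-d}+T^{-2}.$$

Let $\phi(w)=1-(1-e^{-w})/w$. This function is increasing, and $\phi(w)\sim w/2$ as $w\to0$. Fix $\theta\in(0,1]$, and put $A=\theta\eta\hat\ell_t(1,v)\in[0,\theta\eta]$ and $A'=\theta\eta\hat\ell_t(i,v)$. Then
$$e^{A-A'}\ge e^{-A'}+A-\theta\eta A',\qquad \mathbb E_te^{-A'}=1-\theta\eta+\theta\eta\,\phi\Bigl(\frac{\theta\eta}{q_t(i,v)}\Bigr).$$
By concavity, $(X_{t+1}/X_t)^\theta$ is at least the average of $e^{A-A'}$ over $v\in C$ with weights $x_t(i,v)/X_t$. Hence
$$\mathbb E_tX_{t+1}^\theta-X_t^\theta\ge\theta\eta\,X_t^\theta\bigl(\phi(\theta\eta/\bar q_t)-\Delta-\eta\bigr).$$
Summing from a stopping time $\tau\le\sigma$ gives
$$\mathbb E\sum_{\tau\le t<\sigma}X_t^\theta\,\phi\Bigl(\frac{\theta\eta}{\bar q_t}\Bigr)\le\frac{\mathbb E[X_\sigma^\theta-X_\tau^\theta]}{\theta\eta}+(\Delta+\eta)\,\mathbb E\sum_{\tau\le t<\sigma}X_t^\theta.\tag{8}$$

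**Step 3: the set $C$ explores in almost every round.** Call round $t$ *good* if $X_{t-d}\ge\eta/\sqrt\Delta$. We show that
$$\#\{t_0\le t<\sigma:\ t\text{ is not good}\}\le\frac{Y_C+o_P(1)}b.\tag{9}$$

Let $\tau$ be the minimum of $\sigma$ and the first time at which $X_t\ge T^{-2}$. Before $\tau$ we have $\bar q_t\le2T^{-2}$, so with high probability no member of $C$ observes action $i$. On that event, for $v\in C$,
$$0\ge\ln x_\tau(i,v)=\ln x_{t_0}(i,v)+\eta(1-\Delta)(\tau-t_0)+\eta M_\tau(v).$$
By (7), $\tau-t_0\le(Y_C+o_P(1))/b$.

Next apply (8) with $\theta=1/(\eta T)$. If $\tau<\sigma$, then $X_\tau^\theta\ge1-2\theta\ln T$. So the right side is at most $2\ln T/\eta+2\Delta T=O(\Delta T)$. For any $v\in C$,
$$\max_t\,\theta\ln\frac1{X_t}\le o(1)+\frac1T\sum_{s=t_0}^T\hat\ell_s(i,v)=O_P(1),$$
so $\min_tX_t^\theta$ is bounded away from zero in probability. Moreover, $\phi(\theta\eta/\bar q_t)\ge\phi(1/2)$ when $X_{t-d}\le1/T$. Thus only $O_P(\Delta T)$ rounds of $[\tau,\sigma)$ have $X_{t-d}\le1/T$. Shifting the index by $d$, the same bound holds for the rounds with $X_t\le1/T$.

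Finally, apply (8) with $\theta=1/\ln T$. The right side is again $O(\Delta T)$. A round that is not good and has $X_t>1/T$ contributes at least $e^{-1}\phi\bigl(\sqrt\Delta/(2\ln T)\bigr)$ to the left side. So there are $O_P(T\sqrt\Delta\ln T)$ such rounds. Since $\Delta\le T^{-1/50}$, both counts are $o_P(1/b)$. This proves (9).

**Step 4: free riders do not return.** We show that $\sigma=T+1$ with high probability. In case (b) this is Step 1, so consider case (a).

With high probability, no free rider plays $i$ before $\sigma$. Also with high probability, no agent ever observes $i$ in a round where its $q_t(i,\cdot)$ is below $T^{-2}$. On these events, members $u,v$ of one team have $B_t(i,u)=B_t(i,v)$ before $\sigma$, since the team is a clique. Their probabilities $q_t(i,\cdot)$ differ by at most $Ne^{-\kappa\eta/b}$. So their cumulative estimates for $i$ in this phase differ by at most $NT^5e^{-\kappa\eta/b}=o(1)$.

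By (7), the estimates for action 1 change $\ln(x_t(i,u)/x_t(i,v))$ by $O_P(\eta\sqrt{\rho T})$. This is $o_P(1)$ because $\eta\le T^{-2/5}$. Hence, with high probability, the odds within each team stay within a factor 3 up to time $\sigma$.

Let $w$ be a free rider. It has a neighbor $u$ in a team $C'$ with $Y_{C'}\le Y(w)-2\kappa$. In every round before $\sigma$ that is good for $C'$,
$$q_t(i,w)\ge p_t(i,u)\ge\frac{\eta}{6N\sqrt\Delta}\ge\eta.$$
By (9) applied to $C'$, at most $(Y_{C'}+o_P(1))/b$ rounds before $\sigma$ have $q_t(i,w)<\eta$.

In each round, $\ln(1/x_t(i,w))$ changes by at least $\eta(\hat\ell_t(i,w)-1)\ge-\eta$. Over the rounds with $q_t(i,w)\ge\eta$, the terms $\eta(\hat\ell_t(i,w)-1)$ sum to a martingale of variance at most $\eta T=o((\eta/b)^2)$. Therefore
$$\frac b\eta\ln\frac1{x_\sigma(i,w)}\ge Y(w)-Y_{C'}-o_P(1)\ge2\kappa-o_P(1).$$
So, with high probability, no free rider triggers $\sigma$, and $\sigma=\sigma_0=T+1$.

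**Step 5: the cost.** By Steps 3 and 4, the expected number of good rounds before $\sigma$ is $(1-o(1))T$. In a good round, (6) gives $X_t\ge X_{t-d}-2Nd\eta\ge(1-o(1))\bar q_t$. Also $\eta/\bar q_t\le\sqrt\Delta\to0$. Hence
$$X_t\,\phi(\eta/\bar q_t)\ge(1-o(1))\,\eta/2.$$
Now (8) with $\theta=1$ and $\tau=t_0$ yields
$$(1-o(1))\frac{\eta T}2\le\frac{3N\rho}\eta+(\Delta+\eta)\,\mathbb E\sum_{t_0\le t<\sigma}X_t.$$
Here $\rho/\eta=o(\eta T)$ and $\eta=o(\Delta)$. The first inequality in (6) finishes the proof. ∎

### Proof of Theorem 5

Let $\eta$ depend on $T$ in an arbitrary way. By passing to subsequences, we may assume that it stays in one of the ranges below, and that the limits of Lemma 2 hold almost surely.

*The range $T^{-3/5}\le\eta\le T^{-2/5}$.* Use the loss sequence of Section 4.2 and compare with action 1. By Lemma 2, Steps 1–3 contribute at least $(\ln K-o(1))/\eta$. Step 4 contributes
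$$\frac\Delta N\sum_{i\ge2}\mathbb E\sum_{t\ge t_0}\sum_vp_t(i,v).$$
Condition on the odds at time $t_0$, and apply Lemma 4(a) to each team on $\mathcal A_i$. By Fatou's lemma and Lemma 3, each $i>K_0$ contributes at least $(\mathbb Eg_h-\varepsilon-o(1))\,\eta T/(2N)$. Since $\varepsilon$ is arbitrary, the first claim follows.

*The range $T^{-2/5}<\eta\le T^{-1/5}$.* Use one shift to level $b$, followed by Step 4. Lemmas 2 and 4(b) give regret at least $(1-o(1))\,\eta T/(2N)=\Omega(T^{3/5})$.

*The range $T^{-1/5}<\eta\le1$.* Take the sequence just used for the rate $T^{-1/5}$, and multiply all losses by $T^{-1/5}/\eta\ge T^{-1/5}$. The law of the play is unchanged. So the regret is $\Omega(T^{-1/5}\cdot T^{4/5})$.

*The range $\eta<T^{-3/5}$.* Use the constant losses $(0,1,\dots,1)$. For $t\le1/\eta$, Markov's inequality gives $x_{t-d}(2,v)\ge e^{-2}$ with probability at least $1/2$. In that case $1-p_t(1,v)\ge1/9$. So the regret is at least $\min\{T,\lfloor1/\eta\rfloor\}/18$.

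The last claim follows from the inequality of arithmetic and geometric means. ∎

### Proof of Theorem 6

The first bound is Theorem 5 for the trivial program.

For the delay term, divide time into blocks of $d+1$ rounds. In each block, give each action a constant loss equal to an independent fair bit. Since $p_t$ depends only on the losses of rounds up to $t-d-1$, every agent has expected loss $T/2$. By the central limit theorem, for large $T$ the best action has expected loss at most $T/2-c'\sqrt{(d+1)T\ln K}$, with $c'>0$ universal.

The larger of these two lower bounds is at least $c\sqrt{(d+1+Kg/N)T\ln K}$. ∎

## Appendix C. Proofs from Section 5

### Proof of Lemma 9

All exposures here have a constant profile $a$. Since $\xi(N[v])\le N$, every hit adds at least $a/N$ to $z(v)$. So, after one exposure of a fresh action, the gate $e^{a/(2N)}e^{-z}$ encodes the set of agents hit within $e^{-a/(2N)}$. Taking $a$ large makes this precision as small as we wish. We require $\delta\le1/(4N)$ throughout.

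*Guess.* Expose a fresh action under the zero gate with $L=1$, and return the set of agents hit. The total firing rate is at most $N$. So the only firing is a single firing of $u$ with probability at least $\int_0^1e^{-Nt}e^{-N(1-t)}\,dt=e^{-N}$.

*Count.* Expose $m$ fresh actions under the input gate, each for time $L$. Consider three events.

* In each exposure, every agent is hit. This fails with probability at most $mNe^{-h_0L}$.
* Each agent is the first to fire in some exposure. This adds at most $N(1-h_0/N)^m$ to the failure probability.
* Within an exposure, no agent fires after being hit. This fails with probability at most $mNLe^{-a/N}$.

Choose $m$, then $L$, then $a$, so that all three hold with probability at least $1-\varepsilon$.

On these events, every exposure ends with $z_j(v)\ge a/h(N[v])$, since the rates never exceed $h$. Equality holds in an exposure where $v$ fires first, because all of $N[v]$ is then hit and never fires afterwards. Thus
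$$e^{-a/h(N[v])}\le\sum_je^{-z_j(v)}\le m\,e^{-a/h(N[v])},$$
where the sum is over the $m$ fresh actions. Finally, $h(N[v])$ differs from $|N[v]\cap U|$ by at most $1/4$. For large $a$, the gate $e^{a/(k+1/2)}\sum_je^{-z_j}$ therefore encodes $\mathsf{Count}_k(U)$ within $\delta'$.

*Flood.* Expose a fresh action under the gate for $U$ for a time $L\ge2$, and let $U'$ be the set of agents hit. Except with probability $Ne^{-L/2}+NL\delta$, every agent of $U$ is hit and no agent outside $U$ fires. In that case $U\subseteq U'\subseteq N[U]$.

If $\emptyset\ne U\ne V$, then by connectivity some agent of $U$ has a neighbor outside $U$. With probability at least $1/(4N)$, this agent fires first and does so before time $L$.

Repeat the step $n$ times, each time using the last set, encoded within $\delta$, as input. Encode the final set within $\delta'$. It equals $\mathsf{Flood}(U)$ except with probability at most
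$$\mathbb P\bigl(\mathrm{Bin}(n,\tfrac1{4N})<N\bigr)+n\bigl(Ne^{-L/2}+NL\delta\bigr).$$
Choose $n$, then $L$, then $\delta$. These choices depend only on $N$ and $\varepsilon$. ∎

### Proof of Lemma 10

Fix a maximum independent set $\{v_1,\dots,v_\alpha\}$, and put $n_k=|N[v_k]|$.

*Trials.* For $r=1,\dots,R$ and $k=1,\dots,\alpha$, let $S_{r,k}$ be the intersection of $n_k$ new outputs of $\mathsf{Guess}$. Compute
$$U_{r,k}=S_{r,k}\cap\mathsf{Count}_{n_k}(V)\cap\bigcap_{l<k}\mathsf{Count}_0(U_{r,l}).$$
Thus $U_{r,k}$ is disjoint from $N[U_{r,l}]$ for $l<k$. Trial $r$ *succeeds* if all the sets $U_{r,k}$ are nonempty.

With probability at least $e^{-N^3}$, the guesses for each $k$ are exactly the sets $N[u]$ with $u\in N[v_k]$. Then $S_{r,k}=\{v:N[v]\supseteq N[v_k]\}$. Its intersection with $\mathsf{Count}_{n_k}(V)$ is the twin class of $v_k$, so the trial succeeds. Choose $R$ so that some trial makes these guesses with probability at least $1-\varepsilon/3$.

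*Selection.* Compute
$$E_r=\bigcap_k\mathsf{Flood}(U_{r,k})\cap\bigcap_{r'<r}\mathsf{Count}_0(E_{r'}),$$
$$Z_k=\mathsf{Count}_0\Bigl(\bigcap_r\bigcap_{l\le k}\mathsf{Count}_0(U_{r,l}\cap E_r)\Bigr).$$
Then $E_r=V$ for the first successful trial $r^*$, and $E_r=\emptyset$ for every other trial. With $P_k=\bigcup_{l\le k}U_{r^*,l}$, we get $Z_k=\{v:N[v]\subseteq N[P_k]\}$. Hence, with $Z_0=\emptyset$,
$$Z_0\subseteq Z_1\subseteq\dots\subseteq Z_\alpha,\qquad \emptyset\ne U_{r^*,k}\subseteq Z_k\setminus N[Z_{k-1}].\tag{10}$$

The number $n$ of instructions is now fixed. Apply Lemma 9 with error probability $\varepsilon/(3n)$ and output precision $\delta/n$. This precision suffices because every input is an intersection of at most $n$ outputs. All instructions are then correct with probability at least $1-\varepsilon/3$.

*Output.* The sets $Z_k$ are not used as inputs, so we may choose their precisions $\delta_1,\dots,\delta_\alpha\le1$ successively. Let $F_k$ be the gate for $Z_k$, and let $H_k$ be the sum of its coefficients, so that $F_k\le H_k$. End the program with the gate $F=\sum_kF_k$. For $v\in Z_k$ and $w\notin Z_k$,
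$$1+F(v)\le1+\alpha+\sum_{l<k}H_l,\qquad F(w)\ge1/\delta_k.$$
Choose $\delta_k$ so small that $h(w)\le\varepsilon h(v)/(3N^2)$ for all such pairs.

With probability at least $1-\varepsilon/3$, the greedy procedure then scans all of $Z_k$ before any other agent, for every $k$. By (10), it keeps an agent from each $Z_k\setminus Z_{k-1}$. Altogether, it keeps $\alpha$ agents with probability at least $1-\varepsilon$. ∎

## Appendix D. Proofs from Section 6

**Proof of Theorem 12.** The losses are zero except in two bursts, where they equal $(0,1,\dots,1)$. So no round contributes negative regret. We omit the rounding of times.

Since $1\le Q_t(v)\le1+eK/2$, an agent leaves epoch $r$ when its total $\sum_tQ_t(v)$ since the start of the game is $2^{r+1}+O(r)$.

*The two sides advance at different speeds.* While all distributions are uniform, left and right agents have $Q_t$ equal to $Q_L=1+e/(2q_L)$ and $Q_R=1+e/(2q_R)$, where
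$$q_L=1-(1-1/K)^{n+m},\qquad q_R=1-(1-1/K)^{2n}.$$
Put $\omega=(1-1/K)^{n/2}\in[1/2,1)$. Then $1-\omega^2\le q_L\le1-\omega^3$ and $q_R=1-\omega^4$. So $1/2<q_L/q_R\le14/15$, and
$$\tfrac12Q_L<Q_R\le\tfrac{29}{30}Q_L.\tag{11}$$
The $n$ right agents always share one distribution, so for them $p/q\le p+1/n$. Hence, in every round, a right agent has
$$Q_t\le1+\tfrac e2(1+K/n)\le4K/n\le5Q_L,\tag{12}$$
where the last step uses $q_L\le3n/(2K)$.

*The first burst.* Put $t_r=2^{r+1}/Q_L$, and take the largest $r$ with $1.01\,t_r\le T$. Then $t_r\ge T/3$. The burst starts at time $t_r-t_r^{0.9}$ and lasts $t_r^{0.8}$ rounds. By (11), for large $T$ all agents are in epoch $r$ when it starts. Their totals grow by only $O(t_r^{0.8})$ during the burst, so they stay in that epoch until all its feedback has arrived.

While a right agent's odds for an action $i\ge2$ exceed $K^{-2}$, it plays $i$ with probability at least $K^{-3}$. Each such play multiplies the odds by at most $e^{-\eta_r}$. As $1/\eta_r=O(\sqrt{t_r})$, with high probability all these odds are at most $K^{-2}$ after the burst. Assume this event.

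*Only the left agents restart.* Within $O(t_r^{0.9})$ further rounds, every left agent restarts. It then stays uniform as long as the losses are zero. By (11), a right agent still has a budget of at least $(1-o(1))\,Q_Lt_r/30$. By (12), it does not restart before time $1.005\,t_r$.

In the rounds between, a left agent $v$ has $q_t(i,v)\le m/K+n/K^2\le(m+1)/K$ for all $i\ge2$. Therefore
$$Q_t(v)\ge\frac{K-1}{m+1}\ge\frac K{3m}.$$
By time $1.005\,t_r$, its total is at least a universal constant times $KT/m$. From then on its learning rate is at most $\bar\eta=C\sqrt{m\ln K/(KT)}$, with $C$ universal.

*The second burst.* It starts at time $1.005\,t_r$ and lasts $\tau=\ln(K-1)/(2\bar\eta)=O(\sqrt T)$ rounds. Fix a left agent. By Markov's inequality, with probability at least $1/2$ its total loss estimate over the burst, averaged over $i\ge2$, is at most $2\tau$.

On this event, and whether or not the agent restarts, Jensen's inequality shows that its odds for the actions $i\ge2$ sum to at least $(K-1)e^{-2\bar\eta\tau}=1$ throughout the burst. It then puts probability at least $1/2$ on these actions in every round.

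Its regret is therefore at least $(1-o(1))\,\tau/4$. This is of order $\sqrt{(K/m)T\ln K}$, and $K/m=2K\alpha/N$. ∎
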